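# Privacy of Noisy SGD on a Grid: Fewer Bits, More Privacy Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altschuler and Talwar proved that for smooth convex losses on a bounded convex set, the privacy loss of the last iterate of Noisy-SGD reaches a plateau. A computer stores the iterates on a grid, which is bounded but not convex. We ask what this does to the plateau. For grid spacing $\gamma$, noise $s$ per coordinate and dimension $d$, the answer is governed by $\kappa=\gamma^2d/s^2$. Rounding raises the plateau by at most a multiple of $\kappa$ times the word length. Conversely, once $\kappa$ exceeds a logarithm of the problem parameters, the privacy loss can grow as fast as if every iterate were published, until it reaches order $\kappa$. This happens for linear losses with a regularizer of condition number $11/9$, and with rounding errors almost $\sqrt d$ times smaller than the noise. For well-conditioned losses the two bounds match up to a constant factor. The lower bound rests on the fact that, on a grid, gradient steps on a smooth convex function can implement a counter.

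## 1 Introduction

Noisy-SGD is the standard algorithm for private optimization. Its classical analysis pays for every iterate, so the privacy bound grows with the number of iterations [BST14, ACG+16]. Altschuler and Talwar [AT22] showed that the privacy loss of the *last* iterate stops growing when the losses are smooth and convex and each iterate is projected onto a bounded convex set.

Their bound depends on the constraint set only through its diameter. Its shape enters once, to make the projection a contraction. Yet the set on which the algorithm runs is never convex. If the weights are stored in fixed-point format, each update is projected onto a finite grid. The grid has the same diameter as the cube it fills, and the rounding error may be far below the injected noise.

**Question 1.1.** Does the privacy plateau survive when the constraint set is a fine grid?

**Question 1.2.** How fine must the grid be, and what is the privacy loss when it is coarser?

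We assume that gradients and Gaussian noise are computed exactly, so any effect is due to storing the iterate.

### 1.1 Previous approaches and limitations

**Bounds that ignore rounding but diverge.** If all iterates are published, rounding is post-processing and costs nothing. Indeed, rounding a noisy output is a standard defense against floating-point attacks [Mir12]. These bounds grow linearly in the number of iterations.

**Bounds that converge but charge for worst-case rounding.** The convergent bounds of [CYS21, YS22, AT22, BSA24] rely on contractive updates, and rounding is discontinuous. Privacy Amplification by Iteration [FMTT18] and its extensions to non-contractive maps [CL24, BFG25] can absorb an arbitrary error of norm $\gamma\sqrt d$ per step. For $p$-bit words, this adds order $2^p\kappa$ to the plateau. Arguments by contraction coefficients [AD23] need no convexity, but are exponential in the squared diameter. To our knowledge, no lower bound shows that rounding costs anything.

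### 1.2 Contributions

Let $R$ be a positive multiple of $\gamma$ and let
$$\mathcal K=\gamma\mathbb Z^d\cap[-R,R]^d .$$
Let $Q$ be the Euclidean projection onto $\mathcal K$, which rounds and clamps each coordinate. Given losses $f_1,\dots,f_n$, Noisy-SGD starts from a fixed $W_0\in\mathcal K$ and iterates
$$W_{t+1}=Q\Big[W_t-\frac\eta b\sum_{i\in B_t}\nabla f_i(W_t)+\mathcal N(0,\eta^2\sigma^2I_d)\Big].$$
Here $B_t$ is a fresh uniformly random batch of size $b$. Only $W_T$ is released.

Throughout, the losses are convex and $M$-smooth on $\mathbb R^d$, $\eta\le2/M$, and the gradients of any two admissible losses differ by at most $2L$ at every point. The last condition holds for $L$-Lipschitz losses plus a common regularizer, the setting of [AT22, §5.4]. We write
$$s=\eta\sigma,\qquad \mu=\frac{L}{n\sigma},\qquad D=2R\sqrt d,\qquad \bar T=\Big\lceil\frac{Dn}{L\eta}\Big\rceil,\qquad p=\log_2\frac{2R}\gamma,\qquad \kappa=\frac{\gamma^2d}{s^2}.$$
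Thus $D$ is the diameter and $p$ is the word length. On the solid cube, [AT22] gives $(\alpha,\varepsilon)$-Rényi differential privacy (RDP) with $\varepsilon\lesssim\alpha\mu^2\min\{T,\bar T\}$.

**Theorem 1.3 (Informal statement of main result).** *For a large range of parameters, Noisy-SGD on the grid is $(\alpha,\varepsilon)$-RDP with*
$$\varepsilon\lesssim\alpha\min\{\mu^2T,\ \mu^2\bar T+p\kappa\}.$$
*Conversely, fix $\eta M$ and let $\kappa$ exceed a logarithm of the parameters. Then there are strongly convex losses for which, at every $T$,*
$$\varepsilon\gtrsim\min\{\mu^2T,\ \kappa\}.$$

The formal statements are Theorems 3.1 and 4.1. The real-valued plateau $\mu^2\bar T$ decays like $1/n$, whereas $n$ does not appear in $\kappa$. On the losses of the lower bound, real-valued Noisy-SGD contracts by a constant factor at each step, so it forgets its past almost immediately. After rounding, its last iterate reveals a user's bit with error probability $e^{-\Omega(\kappa)}$ at all large times.

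**Remark 1.4 (Number of bits).** It is not enough for the rounding error to be small compared with the noise. The rounding error of the *whole vector* must be compared with the noise in *one coordinate*. Write $\gamma=2^{-g}s$, so that $g$ bits are kept below the noise level and $\kappa=4^{-g}d$. If the real-valued plateau is of constant size, the threshold for preserving it is $g=\frac12\log_2d$, up to an additive doubly logarithmic term.

**Discussion of extensions.**

- *Strongly convex losses.* If gradient steps contract by a fixed factor, the factor $p$ disappears. The privacy loss is then $\Theta(\min\{\mu^2T,\kappa\})$ in the regime of the lower bound (§5.1).
- *Fine grids.* If $p\kappa\lesssim1$, an attacker's advantage is $O(1/n)$ uniformly in $T$. The same estimate shows that the lower bound needs a logarithmic threshold on $\kappa$ (§5.2).
- *Other rounding rules.* Stochastic rounding does not help. Subtractive dithering restores the plateau (§5.3).

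**Discussion of assumptions.**

- *Resolution.* The noise must exceed the grid spacing by the square root of a logarithm. For the lower bound it must also be below the range $R$ by such a factor. In this regime rounding is almost unbiased and overflow is rare.
- *Worst-case losses.* The regularizer in the lower bound is designed for the grid. The result shows that convexity and smoothness cannot certify the plateau. It is not an attack on ordinary weight decay.
- *Tightness.* The lower bound is on the KL divergence, so it matches for constant $\alpha$. Its constants depend on $\eta M$. For merely convex losses, the rounding term is determined only up to the factor $p$.

### 1.3 Techniques

**Upper bound on privacy.** As in [AT22], we split the noise in two and pay only for a final window of iterations. During that window we steer one trajectory onto the other, as in shifted interpolation [BSA24] and coupling by change of measure [ATW06].

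The new ingredient is that the privacy noise also randomizes the rounding. Rounding can increase a *distance* by about $\gamma\sqrt d$. After Gaussian noise, it increases the *squared* distance by only about $\gamma^2d$, even in exponential moments. An additive error in the squared distance costs a harmonic sum, as [BFG25] found for deterministic moduli of continuity. This replaces $2^p$ by $p$.

**Lower bound on privacy.** Any two grid points satisfy $\|u-u'\|^2\ge\gamma\|u-u'\|_1$. In high dimension this leaves much slack in the inequalities that define smooth convexity. We use the slack to add to a quadratic's gradient a vector field with entries of order $\gamma$. Each entry is buried in noise, but the field has norm of order $\gamma\sqrt d\gg s$, enough to maintain an error-correcting code.

The field reads a number $\theta$ from the iterate, adds the latest noisy observation of the private gradient, and writes the result back. The number $\theta$ then follows a biased random walk on a long interval. In effect, the one-dimensional hard instance of [AT22] is coiled inside a ball of radius $O(\gamma\sqrt d)$.

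### 1.4 Other related work

For non-convex losses, the last iterate can leak as much as the whole trajectory [Ann24]; see also [CBP24] and the malicious regularizers of [NSB+25]. Those constructions use non-contractive updates. Our losses satisfy every hypothesis of the convergent analyses.

Known finite-precision attacks target the noise sampler [Mir12], and discrete noise [CKS20] is a remedy for them. Low-precision Langevin algorithms have been studied for sampling accuracy [ZWD22].

Two ideas in the construction are classical. Hellman and Cover [HC70] used saturating counters for testing with finite memory. Coiling a long curve in a small ball is Shannon's description of analog modulation [Sha49].

### 1.5 Organization

Section 2 collects preliminaries. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives the extensions, and Section 6 lists open questions. Technical proofs are in Appendix A.

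## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean. The notation $\lesssim$ hides universal constants. Ties in rounding have probability zero and are ignored.

### 2.1 Convex optimization

**Lemma 2.1** (see [AT22]). *If $f$ is convex and $M$-smooth and $\eta\le2/M$, then $w\mapsto w-\eta\nabla f(w)$ is $1$-Lipschitz. If $f$ is also $m$-strongly convex, this map is $\varrho$-Lipschitz for $\varrho=\max\{|1-\eta m|,|1-\eta M|\}$.*

**Lemma 2.2** (Smooth convex interpolation [THG17]). *Given finitely many triples $(x_i,g_i,y_i)$, there is a convex $M$-smooth $f:\mathbb R^d\to\mathbb R$ with $f(x_i)=y_i$ and $\nabla f(x_i)=g_i$ if and only if, for all $i,j$,*
$$y_j-y_i-\langle g_i,x_j-x_i\rangle\ge\frac{\|g_j-g_i\|^2}{2M}.$$

The projection $P$ onto a closed convex set satisfies
$$\|Pu-Pu'\|^2\le\langle Pu-Pu',u-u'\rangle. \tag{2.1}$$
In particular $I-P$ is $1$-Lipschitz.

### 2.2 Rényi differential privacy

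For $\alpha>1$, the Rényi divergence is $\mathcal D_\alpha(\mathbb P'\|\mathbb P)=\frac1{\alpha-1}\log\mathbb E_{\mathbb P}(d\mathbb P'/d\mathbb P)^\alpha$. An algorithm is $(\alpha,\varepsilon)$-RDP if this is at most $\varepsilon$ for its outputs on any two datasets that differ in one record [Mir17]. The divergence is nondecreasing in $\alpha$, is at least the KL divergence, and does not increase under post-processing.

### 2.3 Privacy Amplification by Sampling

We use a basic form of the sampled Gaussian bound [ACG+16, MTZ19], proved in Appendix A.1.

**Lemma 2.3.** *Let $q\in(0,1]$ and $\pi_m=(1-q)\mathcal N(0,I)+q\mathcal N(m,I)$. If $\|m\|,\|m'\|\le r$ and $1<\alpha\le1/r$, then $\mathcal D_\alpha(\pi_{m'}\|\pi_m)\lesssim\alpha q^2r^2$.*

### 2.4 Gaussian noise modulo the grid

Put $\beta=3\exp(-\pi^2s^2/\gamma^2)$.

**Lemma 2.4.** *Let $s\ge\gamma$, and let $Z$ be a real Gaussian with any mean and with variance $v\ge s^2/2$. The density of $Z$ modulo $\gamma$ lies between $(1-\beta)/\gamma$ and $(1+\beta)/\gamma$.*

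*Proof.* By Poisson summation, the relative deviation from the uniform density is at most $2\sum_{k\ge1}e^{-2\pi^2k^2v/\gamma^2}\le\beta$. ∎

## 3 Upper bound on privacy

**Theorem 3.1 (Privacy upper bound).** *Suppose $s\ge\gamma\sqrt p$ and $1<\alpha\le\frac13\min\{b\sigma/L,\ s/\gamma\}$. For every $T$ and every initialization, Noisy-SGD on $\mathcal K$ is $(\alpha,\varepsilon)$-RDP with*
$$\varepsilon\lesssim\alpha\min\{\mu^2T,\ \mu^2\bar T+p\kappa\}.$$

### 3.1 Rounding after noise is almost a contraction

**Proposition 3.2.** *Let $s\ge\gamma$ and $Z\sim\mathcal N(0,\frac{s^2}2I_d)$. For all $x,y\in\mathbb R^d$ and $0\le\lambda\le1/(4\gamma^2)$,*
$$\log\mathbb E\exp\big(\lambda\|Q(x+y+Z)-Q(x+Z)\|^2\big)\le\lambda\big[(1+\beta+\lambda\gamma^2)\|y\|^2+\gamma^2d\big].$$

*Proof.* Clamping is $1$-Lipschitz, so we may replace $Q$ by rounding to $\gamma\mathbb Z^d$. The coordinates are independent, so we may take $d=1$. After swapping the two points if necessary, $y=\gamma(k+f)$ with $k\ge0$ an integer and $f\in[0,1)$.

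The difference $X$ of the rounded values is $\gamma(k+1)$ if $x+Z$ modulo $\gamma$ lies in a certain arc of length $\gamma f$. Otherwise it is $\gamma k$. If $x+Z$ were uniform modulo $\gamma$, we would have $\mathbb EX^2=y^2+\gamma^2f(1-f)$. By Lemma 2.4,
$$\mathbb EX^2\le(1+\beta)(y^2+\gamma^2/4).$$
The two values of $X^2$ differ by at most $\gamma(2y+\gamma)$. Hoeffding's lemma gives
$$\log\mathbb Ee^{\lambda X^2}\le\lambda\,\mathbb EX^2+\frac{\lambda^2\gamma^2(2y+\gamma)^2}8\le\lambda(1+\beta+\lambda\gamma^2)\Big(y^2+\frac{\gamma^2}4\Big).$$
Since $1+\beta+\lambda\gamma^2\le4$, the claim follows. ∎

### 3.2 Proof of Theorem 3.1

**Step 1: Isolating the sensitive record.** Let the two datasets differ at index $i^*$, with losses $f_{i^*}$ and $f'_{i^*}$. If $b<n$, draw a uniform $b$-subset $B$ of $[n]\setminus\{i^*\}$ and a uniform $j\in B$. Replacing $j$ by $i^*$ with probability $q=b/n$ gives a uniform batch. If $b=n$, take $B=[n]$ and $j=i^*$. Define
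$$\phi_t(w)=w-\frac\eta b\sum_{i\in B}\nabla f_i(w),\qquad m_t(w)=\frac\eta b\big(\nabla f_j(w)-\nabla f_{i^*}(w)\big),$$
and define $m'_t$ with $f'_{i^*}$ in the last term.

Given $(B,j)$, a step from $w$ on the first dataset is $Q[\phi_t(w)+\Xi_t+Z_t]$, where independently
$$Z_t\sim\mathcal N(0,\tfrac{s^2}2I),\qquad \Xi_t\sim\pi_{t,w}:=(1-q)\mathcal N(0,\tfrac{s^2}2I)+q\,\mathcal N(m_t(w),\tfrac{s^2}2I).$$
On the second dataset, $\pi_{t,w}$ is replaced by the analogous $\pi'_{t,w}$. The map $\phi_t$ is $1$-Lipschitz and is the same for both datasets. Lemma 2.3 with $r=2\sqrt2L/(b\sigma)$ gives a number $S\lesssim\alpha\mu^2$ such that
$$\mathcal D_\alpha(\pi'_{t,w'}\|\pi_{t,w})\le S\qquad\text{for all }w,w'. \tag{3.1}$$

**Step 2: Coupling the iterates.** Fix an integer $1\le\tau\le\min\{T,4^p\}$. Since $s\ge\gamma\sqrt p$, we have $\beta\tau\le1/4$. Let $(X_{T-\tau},Y_{T-\tau})$ be any coupling of the two runs at time $T-\tau$. For $T-\tau\le t<T$, put $k=T-t$ and $v_t=\phi_t(X_t)-\phi_t(Y_t)$, and set
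$$X_{t+1}=Q[\phi_t(X_t)+\Xi_t+Z_t],\qquad Y_{t+1}=Q[\phi_t(Y_t)+v_t/k+\Xi_t+Z_t].$$
Then $X_T=Y_T$ identically. Consider two laws for the noise, given the past and $(B,j)$:

- Under $\mathbb P$, independently $\Xi_t\sim\pi_{t,X_t}$ and $Z_t\sim\mathcal N(0,\frac{s^2}2I)$.
- Under $\mathbb P'$, independently $\Xi_t\sim\pi'_{t,Y_t}$ and $Z_t\sim\mathcal N(-v_t/k,\frac{s^2}2I)$.

Under $\mathbb P$, $X$ is Noisy-SGD on the first dataset. Under $\mathbb P'$, $Y$ is Noisy-SGD on the second. By post-processing, it suffices to bound $\mathcal D_\alpha(\mathbb P'\|\mathbb P)$.

**Step 3: Bounding the privacy loss.** Let $\ell_t$ be the likelihood ratio of step $t$. Put $\vartheta=2\alpha(\alpha-1)/s^2$, so that $\vartheta\gamma^2\le1/4$. Define
$$V_t=\frac{\vartheta\|X_t-Y_t\|^2}{T-t}\quad(t<T),\qquad V_T=0.$$
We claim that
$$\log\mathbb E_{\mathbb P}\big[\ell_t^\alpha e^{V_{t+1}}\mid\text{past}\big]\le V_t+(\alpha-1)S+\frac{\vartheta\gamma^2d}{k-1}, \tag{3.2}$$
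where the last term is omitted if $k=1$.

Condition also on $(B,j)$ and $\Xi_t$. Weighting by the $\alpha$-th power of the Gaussian factor of $\ell_t$ translates the mean of $Z_t$ and multiplies the expectation by
$$\exp\Big(\frac{\alpha(\alpha-1)\|v_t\|^2}{k^2s^2}\Big)=\exp\Big(\frac{\vartheta\|v_t\|^2}{2k^2}\Big).$$
Proposition 3.2 holds for every $x$, so the translation does not affect it. For $k>1$, apply it with $\|y\|=(1-1/k)\|v_t\|$ and $\lambda=\vartheta/(k-1)$. The resulting exponent is at most
$$\frac{\vartheta\|v_t\|^2}{k^2}\Big[\frac12+(k-1)+\beta(k-1)+\vartheta\gamma^2\Big]+\frac{\vartheta\gamma^2d}{k-1}.$$
The bracket is at most $k$, and $\|v_t\|\le\|X_t-Y_t\|$. So the first term is at most $V_t$. For $k=1$ the exponent is $\vartheta\|v_t\|^2/2\le V_t$. Integrating over $\Xi_t$ with (3.1) proves (3.2).

**Step 4: Putting the bounds together.** Iterate (3.2) and use $V_{T-\tau}\le\vartheta D^2/\tau$. This gives
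$$\varepsilon\le\tau S+\frac{2\alpha D^2}{s^2\tau}+2\alpha\kappa(1+\log\tau). \tag{3.3}$$
If we instead start the coupling at time $0$, then $X_t=Y_t$ throughout, and (3.1) gives $\varepsilon\le TS$.

Take $\tau=\min\{\bar T,4^p\}$. If $T<\tau$, the bound $TS$ proves the theorem. Otherwise use (3.3). Since $\bar T\ge D/(\mu s)$ and $D^2=4^p\gamma^2d$, we have $D^2/(s^2\tau)\le\mu^2\bar T+\kappa$. Also $\tau S\lesssim\alpha\mu^2\bar T$ and $\log\tau\le2p$. ∎

## 4 Lower bound on privacy

Put $\Lambda=p+\log(d/\mu)$.

**Theorem 4.1 (Privacy lower bound).** *For every $a\in(0,1]$ there are $c,C>0$, depending only on $a$, with the following property. Suppose*
$$\sigma\ge L/b,\qquad C\gamma\sqrt\Lambda\le s\le\frac R{C\sqrt\Lambda},\qquad\kappa\ge C\Lambda.$$
*Then there are a unit vector $\mathbf e$ and a function $F$ that is $\frac{0.9a}\eta$-strongly convex and $\frac{1.1a}\eta$-smooth, such that the following holds. Consider the adjacent datasets*
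$$f_1=\dots=f_{n-1}=F,\qquad f_n=F\mp L\langle\mathbf e,\cdot\rangle,$$
*and let $W_T^\pm$ be the outputs of Noisy-SGD on $\mathcal K$ from $W_0=0$. For every $T\ge1$, some test identifies the dataset with both error probabilities at most $e^{-c\mu^2T}+e^{-c\kappa}$. Moreover,*
$$\mathrm{KL}(W_T^+\,\|\,W_T^-)\ge c\min\{\mu^2T,\kappa\}.$$

Taking $a=\eta M/2$ covers every stepsize $\eta\le2/M$. Neither the losses nor the test depend on $T$, so the conclusion also holds for the stationary distributions.

Below, $c$ denotes positive constants depending only on $a$, and $C$ is chosen last. The hypotheses imply $\mu\le1$ and $\kappa\le d$.

### 4.1 Convexity on a grid

**Proposition 4.2.** *Suppose $\psi:\mathcal K\to\mathbb R^d$ satisfies, for all $u,u'\in\mathcal K$,*
$$\|\psi(u)\|_\infty\le\frac{a\gamma}{80},\qquad\|\psi(u)-\psi(u')\|\le\frac a{20}\|u-u'\|.$$
*Then there is a $\frac{0.9a}\eta$-strongly convex, $\frac{1.1a}\eta$-smooth $F:\mathbb R^d\to\mathbb R$ such that, for all $u\in\mathcal K$,*
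$$F(u)=\frac a{2\eta}\|u\|^2,\qquad u-\eta\nabla F(u)=(1-a)u+\psi(u).$$

The field $\psi$ need not resemble a gradient field, and the values of $F$ on the grid are exactly those of weight decay.

*Proof.* Every integer $k$ satisfies $|k|\le k^2$. Hence
$$\gamma\|u-u'\|_1\le\|u-u'\|^2\qquad(u,u'\in\mathcal K). \tag{4.1}$$
Put $\lambda=a/(10\eta)$ and $v=-\psi/\eta$. Apply Lemma 2.2, with smoothness $2\lambda$, to the triples $(u,\ \lambda u+v(u),\ \frac\lambda2\|u\|^2)$. After expanding the square, its condition reads
$$\frac\lambda4\|u'-u\|^2\ge\frac12\langle v(u)+v(u'),u'-u\rangle+\frac{\|v(u')-v(u)\|^2}{4\lambda}.$$
Since $\|v\|_\infty\le\lambda\gamma/8$, (4.1) bounds the first term on the right by $\frac\lambda8\|u'-u\|^2$. The second is at most $\frac\lambda{16}\|u'-u\|^2$. So a convex $2\lambda$-smooth interpolant $G$ exists. Take $F=G+\frac{9\lambda}2\|\cdot\|^2$. ∎

### 4.2 Construction

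There are two obstacles. The signal in one step is tiny, so the counter must be read with almost no bias. Also, $T$ is unbounded, so the counter must recover from the rare steps at which noise destroys it.

**Registers.** Fix disjoint coordinate blocks $I_0,I_1,I_2,I_3$ of size $d'=\lfloor d/4\rfloor$. For a small universal $c_0$ chosen below, put
$$A=c_0a^2\gamma,\qquad\nu=\frac s{A\sqrt{d'}},\qquad J=\Big\lceil\frac1{\mu\nu}\Big\rceil,\qquad\delta=\frac1{100}.$$
Then $c\kappa\le\nu^{-2}\le\kappa$ and $\log J\lesssim\Lambda$. We use the normalized inner product $(u,v)=\langle u,v\rangle/(A^2d')$, with norm $|\cdot|$.

For $i=0,1,2$, let $e_i$ equal $A$ on $I_i$ and $0$ elsewhere. Set $\mathbf e=e_0/\|e_0\|$. Choose vectors $h_{-J},\dots,h_J$ with entries $\pm A$ on $I_3$ and $0$ elsewhere, such that $|(h_i,h_j)|\le\delta$ for $i\ne j$. Random signs achieve this with positive probability, by Hoeffding's inequality and $d\ge C\Lambda$.

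Let $\|u\|_*$ be the maximum of $|(u,g)|$ over $g\in\{e_0,e_1,e_2,h_{-J},\dots,h_J\}$. Then
$$\|u\|_*\le|u|,\qquad\|u\|_*\le\frac{\|u\|_1}{Ad'}. \tag{4.2}$$

**Writing.** For $\theta\in[-J,J]$, let $h(\theta)$ interpolate the $h_j$ linearly between consecutive integers. Define the triangle waves $g_1(\theta)=\operatorname{dist}(\theta,16\mathbb Z)$ and $g_2(\theta)=\operatorname{dist}(\theta,16\mathbb Z+4)$. The number $\theta$ is stored as
$$\Gamma(\theta)=h(\theta)+g_1(\theta)e_1+g_2(\theta)e_2.$$
Block $I_3$ holds a coarse copy of $\theta$, blocks $I_1,I_2$ hold a fine copy, and block $I_0$ receives the private gradient.

**Reading.** The coarse reading is
$$\tilde\theta(u)=\frac{\sum_jj\,\big((u,h_j)-\frac14\big)_+}{\sum_j\big((u,h_j)-\frac14\big)_+},$$
with $0/0=0$. It depends only on block $I_3$.

The kinks of $g_1$ lie on $8\mathbb Z$, and those of $g_2$ lie on $8\mathbb Z+4$. Let $w$ equal $0$ within distance $1$ of $8\mathbb Z$, equal $1$ within distance $1$ of $8\mathbb Z+4$, and be linear in between. The weights $\omega_1=wg_1'$ and $\omega_2=(1-w)g_2'$ are Lipschitz, and $|\omega_1|+|\omega_2|=1$. The updated reading is
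$$\hat\theta(u)=\tilde\theta+(u,e_0)+\sum_{i=1,2}\omega_i(\tilde\theta)\big[(u,e_i)-g_i(\tilde\theta)\big],\qquad\tilde\theta=\tilde\theta(u).$$

**Recovery.** Let $\rho(u)=\min_\theta\|u-\Gamma(\theta)\|_*$, and call $u$ *locked* if $\rho(u)\le\delta$. Define two continuous cutoffs, each linear in $\rho$ between the stated ranges:

- $\chi_1=0$ if $\rho\le\delta$, and $\chi_1=1$ if $\rho\ge2\delta$.
- $\chi_2=1$ if $\rho\le2\delta$, and $\chi_2=0$ if $\rho\ge3\delta$.

If $\rho(u)\le3\delta$, obtain $\Theta(u)$ by moving $\hat\theta(u)$ toward $0$ by $4\chi_1(u)$, stopping at $0$, and then clipping to $[-J,J]$. Otherwise set $\Theta(u)=0$. Define
$$\Phi(u)=\chi_2(u)\,\Gamma(\Theta(u))+(1-\chi_2(u))\,\Gamma(0).$$
So a locked counter is updated, a damaged one is wound toward $0$, and a destroyed one is reset. The next lemma is proved in Appendix A.2.

**Lemma 4.3.**

1. *If $u=\Gamma(\theta)+z$ with $\|z\|_*\le4\delta$, then $|\tilde\theta(u)-\theta|\le1$ and*
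$$\hat\theta(u)=\theta+(z,e_0)+\sum_{i=1,2}\omega_i(\tilde\theta(u))\,(z,e_i). \tag{4.3}$$
2. *There is a universal $C_0$ such that $|\Phi(u)-\Phi(u')|\le C_0\min\{1,\|u-u'\|_*\}$ for all $u,u'$.*

**The regularizer.** Let $P$ be the Euclidean projection onto
$$\mathcal C=\Big\{\sum_{i=0}^2x_ie_i:|x_i|\le9\Big\}+\operatorname{conv}\{0,h_{-J},\dots,h_J\}.$$
This set contains the range of $\Phi$, and its points have entries bounded by $9A$. Put $\psi=\Phi-(1-a)P$, so that $\|\psi\|_\infty\le18A$. Lemma 4.3, (4.2) and (2.1) give
$$\|\Phi(u)-\Phi(u')\|^2\le C_0^2A\|u-u'\|_1,\qquad\|Pu-Pu'\|^2\le18A\|u-u'\|_1.$$
By (4.1), on the grid,
$$\|\psi(u)-\psi(u')\|^2\le2(C_0^2+18)\,c_0a^2\,\|u-u'\|^2.$$
For small enough $c_0$, Proposition 4.2 applies. It yields an $F$ whose gradient step on $\mathcal K$ is
$$\phi(u)=\Phi(u)+(1-a)(u-Pu). \tag{4.4}$$

### 4.3 Proof of Theorem 4.1

**Step 1: The noise.** Let $\xi_t$ indicate that $n\in B_t$. Then
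$$W_{t+1}=Q(x_t+Z_t),\qquad x_t=\phi(W_t)\pm\xi_t\frac{\eta L}b\mathbf e,\qquad Z_t\sim\mathcal N(0,s^2I).$$
We always have $\|x_t\|_\infty\le(1-a)R+\gamma+s\le(1-a/2)R$.

Given the past and $\xi_t$, the coordinates of $Q(x_t+Z_t)-x_t$ are independent. Coordinate $i$ is bounded by $|Z_{t,i}|+\gamma$, so it is $O(s)$-sub-Gaussian about its mean. Rounding contributes at most $\beta\gamma$ to that mean, by Lemma 2.4. Clamping contributes at most $\mathbb E[(|Z_{t,i}|+\gamma)\mathbf 1\{|Z_{t,i}|>aR/2\}]$. By the hypotheses on $s$, the sum of these is at most $\mu s/(10\sqrt d)$.

Consequently, for each $g$ in the definition of $\|\cdot\|_*$, the variable $(Q(x_t+Z_t)-x_t,\,g)$ has conditional mean at most $\mu\nu/10$ in absolute value. It is $O(\nu)$-sub-Gaussian about that mean.

Put $\zeta_{t+1}=W_{t+1}-\phi(W_t)$. The private gradient adds $\pm\xi_t\nu L/(b\sigma)$ to $(\zeta_{t+1},e_0)$. This term is bounded by $\nu$ and has mean $\pm\mu\nu$. Define
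$$\Delta_t=(\zeta_t,e_0)+\sum_{i=1,2}\omega_i(\tilde\theta(W_t))\,(\zeta_t,e_i).$$
The weights depend only on block $I_3$ of $W_t$. Given the past up to time $t-1$, that block is independent of the other blocks of $\zeta_t$. Conditioning on it, we obtain a universal $C_1$ such that, for all $\lambda\in\mathbb R$,
$$\mathbb E[e^{\lambda\Delta_t}\mid\text{past}]\le\exp\Big(\pm\lambda\mu\nu+\tfrac12|\lambda|\mu\nu+C_1\lambda^2\nu^2\Big). \tag{4.5}$$

**Step 2: The counter follows a random walk.** Put $z_t=W_t-\Phi(W_{t-1})$. The following two deterministic lemmas are proved in Appendices A.3 and A.4. The first says that the second term of (4.4) is harmless.

**Lemma 4.4.** *There are $\epsilon_1>0$, depending only on $a$, and an integer $t_1=O_a(p)$ with the following property. If $\|\zeta_t\|_*\le\epsilon_1$ for all $t\in(t_0,T]$, then for all $t\in(t_0+t_1,T]$,*
$$\|z_t\|_*\le\delta,\qquad(z_t,e_i)=(\zeta_t,e_i)\quad(i=0,1,2).$$
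*If $t_0=0$, this holds for all $t\in(0,T]$.*

**Lemma 4.5.** *If $\|z_t\|_*\le\delta$ for all $t\in(t',T]$, then $W_t$ is locked for all $t\in[t'+J+1,T]$.*

Let $T_1=t_1+J+1+16J^2$ and $t_0=(T-T_1)_+$. Let $E$ be the event that $\|\zeta_t\|_*\le\epsilon_1$ for all $t\in(t_0,T]$. Since $\log(T_1J)=O_a(\Lambda)$ and $\kappa\ge C\Lambda$, Step 1 and a union bound give $\mathbb P(E^c)\le e^{-c\kappa}$.

Write $\theta_t=\Theta(W_t)$. Put $t_2=0$ if $t_0=0$, and $t_2=T-16J^2$ otherwise. We claim that on $E$,
$$\theta_{t+1}=\operatorname{clip}_{[-J,J]}(\theta_t+\Delta_{t+1})\qquad(t_2\le t<T). \tag{4.6}$$

First, $\Phi(W_{t_2})=\Gamma(\theta_{t_2})$. If $t_0>0$, this holds because $W_{t_2}$ is locked, by the two lemmas. If $t_0=0$, it holds because $\rho(0)\ge\frac12-\delta$, so that $\theta_0=0$ and $\Phi(0)=\Gamma(0)$.

Next, suppose $\Phi(W_t)=\Gamma(\theta_t)$. Then $W_{t+1}=\Gamma(\theta_t)+z_{t+1}$ is locked, so $\Phi(W_{t+1})=\Gamma(\theta_{t+1})$. Equation (4.3) and Lemma 4.4 give (4.6) at time $t$. The claim follows by induction.

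**Step 3: The test.** The test outputs the sign of $\Theta(W_T)$. We bound its error for $W^+$; the argument for $W^-$ is the same with signs reversed. With $\lambda_0=\mu/(4C_1\nu)$, (4.5) gives
$$\mathbb E[e^{-\lambda_0\Delta_t}\mid\text{past}]\le e^{-\mu^2/(16C_1)},\qquad\frac1{4C_1\nu^2}\le\lambda_0J\le\frac1{2C_1\nu^2}.$$
Suppose that $E$ holds and $\theta_T\le0$. Clipping at $-J$ only raises the walk. Considering the last visit to $J$, if there is one, we see that one of two events occurs.

- $\sum_{u=t+1}^T\Delta_u\le-J$ for some $t\in[t_2,T)$. By Markov's inequality, this has probability at most $T_1e^{-\lambda_0J}\le e^{-c\kappa}$.
- $\theta_{t_2}+\sum_{u=t_2+1}^T\Delta_u\le0$. If $t_0=0$, this has probability at most $e^{-\mu^2T/(16C_1)}$. Otherwise we use $\theta_{t_2}\ge-J$, and the probability is at most $\exp(\lambda_0J-\mu^2J^2/C_1)\le e^{-1/(2C_1\nu^2)}$.

After adjusting $c$, the error is at most $\epsilon:=e^{-\mu^2T/(16C_1)}+e^{-c\kappa}$.

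**Step 4: The divergence.** If $\mu^2T\ge160C_1$, then $\epsilon\le10^{-3}$. Post-processing by the test gives
$$\mathrm{KL}(W_T^+\|W_T^-)\ge(1-\epsilon)\log(1/\epsilon)-\log2\ge c\min\{\mu^2T,\kappa\}.$$
For smaller $T$, the bound follows from the first two moments of $\theta_T$; see Appendix A.5. ∎

## 5 Extensions

### 5.1 Strongly convex losses

**Theorem 5.1.** *In the setting of Theorem 3.1, let the losses be strongly convex, with $\varrho<1$ as in Lemma 2.1. Put $\tau=\lceil1/(1-\varrho)\rceil$ and suppose $\tau\le4^p$. Then*
$$\varepsilon\lesssim\alpha\min\{\mu^2T,\ \mu^2p\tau+\kappa(1+\log\tau)\}.$$

*Proof.* Let $\tau_0=\lceil2p\tau\rceil$. If $T<\tau+\tau_0$, use $\varepsilon\le TS$. Otherwise start the coupling of §3.2 at time $T-\tau-\tau_0$, and omit the shift $v_t/k$ during the first $\tau_0$ steps. For those steps put
$$V_t=\lambda_t\|X_t-Y_t\|^2,\qquad\lambda_t=\varrho^{\,T-\tau-t}\,\vartheta/\tau.$$
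This agrees with the earlier potential at $t=T-\tau$. We have $\beta+\lambda_{t+1}\gamma^2\le1/(2\tau)$ and $\varrho\le1-1/\tau$. Hence
$$\lambda_{t+1}(1+\beta+\lambda_{t+1}\gamma^2)\varrho^2\le\lambda_t.$$
By Proposition 3.2, inequality (3.2) holds for these steps with last term $\lambda_{t+1}\gamma^2d$. These terms sum to at most $\vartheta\gamma^2d$. The initial potential is at most $e^{-2p}\vartheta D^2\le\vartheta\gamma^2d$. Therefore
$$\varepsilon\le(\tau+\tau_0)S+2\alpha\kappa(3+\log\tau).\qquad∎$$

Under the hypotheses of Theorem 4.1 we have $\mu^2p\le\kappa$. For the class of losses in that theorem, $\tau=O(1/a)$, which is at most $4^p$ when $C$ is large. This gives matching bounds.

**Corollary 5.2 (Tight characterization).** *Fix $a\in(0,1]$ and $\alpha>1$, and assume the parameter conditions of Theorems 3.1 and 4.1. Over losses that are $\frac{0.9a}\eta$-strongly convex and $\frac{1.1a}\eta$-smooth, the worst-case RDP parameter of Noisy-SGD on $\mathcal K$ is, for every $T\ge1$,*
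$$\varepsilon\asymp_{a,\alpha}\min\Big\{\frac{L^2T}{n^2\sigma^2},\ \frac{\gamma^2d}{\eta^2\sigma^2}\Big\}.$$

### 5.2 Fine grids

The term $p\kappa$ in Theorem 3.1 does not vanish as $n\to\infty$. In total variation, it can be traded for a multiplicative factor.

**Theorem 5.3.** *Suppose the hypotheses of Theorem 3.1 hold with $\alpha=2$. There is a universal $C$ such that, for all adjacent datasets and all $T$,*
$$\mathrm{TV}(W_T,W'_T)\lesssim\Big(\frac L{n\sigma}+\frac{LD}{n\eta\sigma^2}\Big)e^{Cp\kappa}.$$

*Proof.* Let $\tau=\min\{\lceil D^2/s^2\rceil,4^p\}$. Apply §3.2 to two runs of length $\tau$ on the *same* dataset from arbitrary starting points. Here $\phi_t$ can be the step on the true batch and $\Xi_t$ can be a centered Gaussian, so $S=0$. By (3.3), the KL divergence between the outputs is $O(1+p\kappa)$.

The Bretagnolle–Huber inequality states that $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$. Hence $\tau$ steps contract total variation by a factor $1-\omega$, where $1/\omega\lesssim e^{Cp\kappa}$.

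From a common starting point, runs of at most $\tau$ steps on adjacent datasets differ by $O(\mu\sqrt\tau)$ in total variation. This follows from the bound $\tau S$ and Pinsker's inequality. Summing the geometric series over blocks of $\tau$ steps gives $\mathrm{TV}\lesssim\mu\sqrt\tau/\omega$. Finally, $\sqrt\tau\le1+D/s$. ∎

So as $n$ grows with $L,D,\eta,\sigma$ fixed, a test with constant advantage requires $\kappa\gtrsim(\log n)/p$.

### 5.3 Other rounding rules

Let $U$ be uniform on $[-\gamma/2,\gamma/2]^d$, drawn afresh at each step.

**Stochastic rounding** replaces $Q(y)$ by $Q(y+U)$. All our theorems hold unchanged. In the upper bounds, absorb $U$ into $\phi_t$. The lower bound uses only that the iterates lie in $\mathcal K$ and that Step 1 of §4.3 holds. The rounding errors remain independent across coordinates and sub-Gaussian. The bound on their means follows by conditioning on $U$, which is centered.

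**Subtractive dithering** [Sch64] rounds $y+U$ to $\gamma\mathbb Z^d$, subtracts $U$, and then clamps. Before clamping, the error is uniform and independent of $y$. The algorithm is therefore real-valued Noisy-SGD on the cube with additional independent noise, which can be absorbed into $\phi_t$. The proof in §3.2 then applies with $\beta=\gamma=0$. It gives $\varepsilon\lesssim\alpha\mu^2\min\{T,\bar T\}$ for $\alpha\le b\sigma/(3L)$, at any grid spacing.

This requires keeping the past dithers secret and evaluating gradients after the dither is subtracted. It therefore permits short words for storage, but not for arithmetic.

## 6 Discussion

- *Is the word length necessary?* For merely convex losses, the rounding term lies between $\kappa$ and $p\kappa$. We do not know which is correct.
- *Small stepsizes?* The constants in Theorem 4.1 degrade as $\eta M\to0$, while Theorem 3.1 does not improve. What is the right dependence on $\eta M$?
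- *Structured losses?* Do quadratic or generalized linear losses keep their plateau when $\gamma$ is only slightly smaller than $s$? By Theorem 4.1, a proof must use more than convexity and smoothness.
- *Other formats?* Floating-point grids are non-uniform, and mixed-precision training rounds only the point at which gradients are evaluated. Is the threshold the same for them?

## A Deferred proofs

### A.1 Proof of Lemma 2.3

By monotonicity in $\alpha$, it suffices to treat $\alpha\ge2$ with $\alpha r\le2$. Let $g,g'$ be the densities of $\mathcal N(m,I)$ and $\mathcal N(m',I)$ relative to $\mathcal N(0,I)$. Put
$$\ell=1-q+qg,\qquad\ell'=1-q+qg',\qquad H=|\log g|+|\log g'|.$$
Then $\ell'/\ell\le e^H$, $1/\ell\le e^H$ and $|\ell'-\ell|\le qHe^H$. Taylor's theorem gives, for $x\ge0$,
$$x^\alpha\le1+\alpha(x-1)+\tfrac{\alpha(\alpha-1)}2(x-1)^2\max\{1,x\}^{\alpha-2}.$$
Taking expectations under $\mathcal N(0,I)$,
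$$\mathbb E[\ell\,(\ell'/\ell)^\alpha]\le1+\tfrac{\alpha(\alpha-1)}2q^2\,\mathbb E[H^2e^{(\alpha+1)H}].$$
We have $H\le r(|N_1|+|N_2|)+r^2$ for two standard Gaussians $N_1,N_2$. Since $r\le1$ and $(\alpha+1)r\le3$, the last expectation is $O(r^2)$. ∎

### A.2 Proof of Lemma 4.3

*Part 1.* Write $\theta=j+f$ with $j\in\{-J,\dots,J-1\}$ and $f\in[0,1]$. Up to an error of $5\delta=1/20$, the value $(u,h_i)$ equals $1-f$ for $i=j$, equals $f$ for $i=j+1$, and equals $0$ otherwise. So only $j$ and $j+1$ contribute to $\tilde\theta(u)$, and its denominator is at least $1/5$. Thus $\tilde\theta\in[j,j+1]$.

If $\omega_i(\tilde\theta)\ne0$, then $g_i$ is affine with slope $\pm1$ on $[\tilde\theta-1,\tilde\theta+1]$. Hence
$$\sum_{i=1,2}\omega_i(\tilde\theta)\big[g_i(\theta)-g_i(\tilde\theta)\big]=\theta-\tilde\theta.$$
Substituting $(u,e_i)=g_i(\theta)+(z,e_i)$ and $(u,e_0)=(z,e_0)$ gives (4.3).

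*Part 2.* The argument above shows that $\tilde\theta$ is $O(1)$-Lipschitz for $\|\cdot\|_*$ on each ball $\|u-\Gamma(\theta)\|_*\le4\delta$. By (4.3), so is $\hat\theta$. The cutoffs are $1/\delta$-Lipschitz. The curve $\Gamma$ is bounded by $12$ and is $3$-Lipschitz for $|\cdot|$.

Since $\Phi$ is bounded, we may assume $\|u-u'\|_*\le\delta$. If both points have $\rho\le3\delta$, they lie in a common ball of the above kind, and the claim follows by composing Lipschitz maps. If instead $\rho(u')>3\delta$, then $\Phi(u')=\Gamma(0)$, and
$$|\Phi(u)-\Phi(u')|\le24\chi_2(u)\le24\|u-u'\|_*/\delta.$$
The case $\rho(u)>3\delta$ is symmetric. ∎

### A.3 Proof of Lemma 4.4

Let $r_t=W_t-PW_t$. By (4.4),
$$z_{t+1}=(1-a)r_t+\zeta_{t+1}.$$
Since $0\in\mathcal C$, we have $|r_{t_0}|\le|W_{t_0}|\le3R/A$. Also $r_0=0$.

*The directions $e_i$.* The number $(PW_t,e_i)$ is $(W_t,e_i)$ clipped to $[-9,9]$, while $|(\Phi(W_t),e_i)|\le8$. So if $\epsilon_1\le1/2$,
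$$|(r_{t+1},e_i)|\le\big((1-a)|(r_t,e_i)|-\tfrac12\big)_+.$$
Thus $(r_t,e_i)$ vanishes after $O_a(\log(R/A))=O_a(p)$ steps and stays zero. If $t_0=0$, it is zero throughout. This gives the identity in the lemma.

*The norm bound.* Define $\bar\zeta_{t_0}=0$ and $\bar\zeta_{t+1}=(1-a)\bar\zeta_t+\zeta_{t+1}$, so that $\|\bar\zeta_t\|_*\le\epsilon_1/a$. Put $y_t=r_t-\bar\zeta_t$ and $\Phi_t=\Phi(W_t)\in\mathcal C$. Then
$$W_{t+1}=\Phi_t+\bar\zeta_{t+1}+(1-a)y_t.$$
Since $I-P$ is $1$-Lipschitz,
$$|y_{t+1}|\le(1-a)|y_t|+|P(\Phi_t+\bar\zeta_{t+1})-\Phi_t|.$$
A difference of two points of $\mathcal C$ is a combination of the $e_i$ and $h_j$ whose coefficients have absolute sum at most $56$. By (2.1), the square of the last term is at most $56\|\bar\zeta_{t+1}\|_*$. Therefore
$$\|z_{t+1}\|_*\le\|\bar\zeta_{t+1}\|_*+|y_t|\le\frac{\epsilon_1}a+\sqrt{\frac{56\epsilon_1}{a^3}}+(1-a)^{t-t_0}|r_{t_0}|.$$
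Choose $\epsilon_1$ so that the first two terms total at most $\delta/2$. The last term is at most $\delta/2$ after $O_a(p)$ steps, and it is zero if $t_0=0$. ∎

### A.4 Proof of Lemma 4.5

Call $u$ *doubtful* if $2\delta<\rho(u)<3\delta$. Let $t'\le t<T$. If $W_t$ is not doubtful, or if $\Theta(W_t)=0$, then $\Phi(W_t)$ lies on the curve $\Gamma$, so $W_{t+1}$ is locked. In particular, a locked state is followed by a locked state.

Suppose $W_t$ and $W_{t+1}$ are both doubtful. The point $\Phi(W_t)$ is a convex combination of $\Gamma(\Theta(W_t))$ and $\Gamma(0)$. So $(W_{t+1},h_j)\le2\delta$ unless $j=0$ or $|j-\Theta(W_t)|<1$. It follows that
$$|\tilde\theta(W_{t+1})|\le|\Theta(W_t)|+1.$$
By Lemma 4.3, $|\hat\theta(W_{t+1})-\tilde\theta(W_{t+1})|\le2$. Since $\chi_1(W_{t+1})=1$,
$$|\Theta(W_{t+1})|\le\big(|\Theta(W_t)|-1\big)_+.$$
Hence by time $t'+J$, some state is not doubtful or has $\Theta=0$. All later states are locked. ∎

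### A.5 Short horizons in Theorem 4.1

Suppose $\mu^2T<160C_1$. Since $\nu$ is small, $T\le16J^2$, so $t_0=0$. Let $\Sigma_t=\Delta_1+\dots+\Delta_t$, and write $\mathbb E_\pm$ for expectation under the two datasets. Differentiating (4.5) at $\lambda=0$ and applying the Chernoff bound give
$$\pm\mathbb E_\pm\Sigma_T\ge\tfrac12\mu\nu T,\qquad\mathbb P\big(|\Sigma_t|\ge\tfrac32\mu\nu t+x\big)\le2e^{-x^2/(4C_1\nu^2t)}.$$
Thus $\mathbb E_\pm\Sigma_T^2\lesssim\nu^2T$. Also $\frac32\mu\nu T\le J/2$, so the partial sums leave $[-J,J]$ with probability at most $2Te^{-c/\nu^4}$.

By (4.6), $\theta_T=\Sigma_T$ outside an event of probability $e^{-c\kappa}$. We always have $|\theta_T|\le J$, and both $J$ and $1/(\mu\nu)$ are $e^{O(\Lambda)}$. Since $\kappa\ge C\Lambda$, Cauchy–Schwarz gives
$$\pm\mathbb E_\pm\theta_T\ge\tfrac14\mu\nu T,\qquad\mathbb E_\pm\theta_T^2\lesssim\nu^2T.$$
Let $P_\pm$ be the laws of $W_T^\pm$. Since $\theta_T$ is a function of $W_T$, another application of Cauchy–Schwarz gives
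$$(\mathbb E_+\theta_T-\mathbb E_-\theta_T)^2\le2\big(\mathbb E_+\theta_T^2+\mathbb E_-\theta_T^2\big)\sum_{u\in\mathcal K}\Big(\sqrt{P_+(u)}-\sqrt{P_-(u)}\Big)^2.$$
The sum is at most $\mathrm{KL}(P_+\|P_-)$. Hence $\mathrm{KL}(P_+\|P_-)\gtrsim\mu^2T$. ∎

## References

[ACG+16] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS 2016.

[AD23] S. Asoodeh, M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903.

[Ann24] M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. 2024.

[AT22] J. M. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS 2022; arXiv:2205.13710. Journal version with J. Bok, SIAM J. Comput. 53(4), 2024.

[ATW06] M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. Bull. Sci. Math. 130, 2006.

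[BFG25] M. Bravo, J. P. Flores-Mella, C. Guzmán. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134.

[BSA24] J. Bok, W. Su, J. M. Altschuler. Shifted interpolation for differential privacy. arXiv:2403.00278.

[BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS 2014.

[CBP24] T. Cebere, A. Bellet, N. Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. arXiv:2405.14457.

[CKS20] C. Canonne, G. Kamath, T. Steinke. The discrete Gaussian for differential privacy. NeurIPS 2020.

[CL24] E. Chien, P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068.

[CYS21] R. Chourasia, J. Ye, R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. NeurIPS 2021.

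[FMTT18] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS 2018.

[HC70] M. E. Hellman, T. M. Cover. Learning with finite memory. Ann. Math. Statist. 41, 1970.

[Mir12] I. Mironov. On significance of the least significant bits for differential privacy. CCS 2012.

[Mir17] I. Mironov. Rényi differential privacy. CSF 2017.

[MTZ19] I. Mironov, K. Talwar, L. Zhang. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530.

[NSB+25] M. Nasr, T. Steinke, B. Balle, et al. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. ICLR 2025.

[Sch64] L. Schuchman. Dither signals and their effect on quantization noise. IEEE Trans. Commun. Technol. 12, 1964.

[Sha49] C. E. Shannon. Communication in the presence of noise. Proc. IRE 37, 1949.

[THG17] A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161, 2017.

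[YS22] J. Ye, R. Shokri. Differentially private learning needs hidden state (or much faster convergence). arXiv:2203.05363.

[ZWD22] R. Zhang, A. G. Wilson, C. De Sa. Low-precision stochastic gradient Langevin dynamics. ICML 2022.
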